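# Infinite Precision Does Not Give State-Space Models State

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models (SSMs) such as S4 and Mamba are believed unable to compose permutations. Existing proofs assume either $\mathsf{TC}^0\neq\mathsf{NC}^1$, or constant precision, or bounded continuous dynamics with a fixed decision margin. *Does the limitation belong to the architecture, or to these assumptions?* We show that it belongs to the architecture. Consider an $L$-layer diagonal or non-gated SSM with exact real arithmetic, piecewise rational feedforward maps, and arbitrary real weights at each position. We prove unconditionally that it needs size $n^{\Omega(1/L^2)}$ to beat chance on the product of $n$ random elements of $A_5$. This holds even though one coordinate of its state can store the whole input. For any fixed architecture, the failure extends to exact exponentials, square roots and the other standard nonlinearities. There we determine exactly which regular languages each kind of gate can recognize. In particular, S4 and Mamba fall to chance on every nontrivial finite group.

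## 1 Introduction

Merrill, Petty and Sabharwal (2024) placed log-precision S4 (Gu et al., 2022) and Mamba (Gu and Dao, 2023) in $\mathsf{TC}^0$. It follows that neither solves the word problem of $S_5$, provided $\mathsf{TC}^0\neq\mathsf{NC}^1$. In their experiments the models also failed on $A_4\times\mathbb Z_5$, whose word problem lies in $\mathsf{TC}^0$. They left open whether expressivity or learning is to blame.

Later work replaced the conjecture by numerical assumptions. One line uses constant precision (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026; Nowak et al., 2026). The closest result to ours is that of Rochau (2027), who allows exact arithmetic but requires bounded states, continuous maps and a uniform margin. These theorems concern one model that must work at all lengths. They do not apply when precision or weights grow with the length, as in the log-precision model or the polynomial-precision model of Merrill et al. (2026). *Could an SSM track state if it were given enough precision?*

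The usual route to unconditional bounds for deep sequence models is to count the bits passed between positions (Chen et al., 2024). That route is closed here, because the recurrence $h_t=h_{t-1}/3+x_t$ remembers an entire bit string. VC dimension has been used to handle infinite precision in one-layer transformers (Kozachinskiy, 2024). In a deep SSM, however, later layers can apply nonlinear functions to the stored history at every step.

We answer the question with two theorems.

- **A polynomial lower bound at any precision** (Theorem 4.1). Constant-depth SSMs with piecewise rational feedforward maps need polynomial size to predict products in $A_5$ better than chance. This covers log-precision readouts, polynomial-precision rationals, and ReLU networks with arbitrary real weights.
- **A classification for the standard nonlinearities** (Theorem 4.2 and Corollary 5.2). With exact $\exp$, softplus and layer norm, every fixed S4 or Mamba architecture falls to chance on every nontrivial finite group, whatever its weights. So the obstacle on $A_4\times\mathbb Z_5$ is, asymptotically, expressivity.

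The main new tool is Lemma 4.4, which removes the lower layers of a network. Different inputs leave those layers in different states, so we cannot hope for a collision. We look instead for lower states from which the top layer *could produce the same behaviors*. We then exchange one such state for another and compensate with a different update of the top layer. What remains is a single layer driven directly by the input.

Rochau (2027) observes that two small layers can decide any finite group once boundedness or continuity is dropped. There is no conflict, since that statement places no restriction on the maps between layers. We restrict the form of those maps and leave the numbers unrestricted.

## 2 Background

### 2.1 The Architecture

**Definition 2.1 (SSM).** An SSM reads $x_1,\dots,x_n$. Each of its $L$ layers starts from a fixed state and computes
$$h_t=A_th_{t-1}+b_t .$$
The vector $b_t$ is a function of $t$, $x_t$ and the current states of all lower layers. A layer is one of two kinds:

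- **non-gated:** $A_t$ is any real matrix that does not depend on the input;
- **diagonal:** $A_t=\operatorname{diag}(a_t)$, where the real or complex *gate* $a_t$ has the same arguments as $b_t$.

The output is a function of the final states. We write $N$ for the total real dimension of all states.

S4 is non-gated, and Mamba is diagonal with positive gates. A short convolution is a non-gated layer. Simultaneously diagonalizable layers become diagonal after a change of basis. One extra coordinate lets the output see the last token.

Residual connections, normalization and MLPs are absorbed into the maps that produce $a_t$, $b_t$ and the output. We call these the *feedforward maps*.

### 2.2 Numeric Model

The recurrence is evaluated exactly over $\mathbb R$. We assume no stability, boundedness, continuity or margin. Some restriction on the feedforward maps is unavoidable (Proposition 5.1), and we consider two.

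A finite set of polynomials cuts $\mathbb R^N$ into *cells*, on each of which the vector of signs is constant.

**Definition 2.2 (Complexity).** A map has *complexity* $s\ge1$ if there are at most $2^s$ polynomials of degree at most $2^s$ on each of whose cells it is a rational map of degree at most $2^s$, written over a common nonvanishing denominator. A map into a finite set must be constant on each cell. An SSM has complexity $s$ if all its feedforward maps do, for each fixed position and token.

Coefficients are arbitrary reals. Two cases matter most.

- **Rounded states.** Suppose states are rounded monotonically to $p$ bits before they are read, and the feedforward maps are arbitrary functions of the rounded values. Then $s=O(p+\log N)$. With $p=O(\log n)$, this is the log-precision model when error inside the recurrence is neglected.
- **Exact networks.** Suppose the maps are depth-$\Delta$ networks of $\mathrm{poly}(n)$ units, each a sum, product, quotient, maximum, or polynomial of degree $\mathrm{poly}(n)$. Then $s\le (2N)^{O(\Delta)}\log n$, by the induction in Appendix A. This includes ReLU networks. It also includes the polynomial-precision model of Merrill et al. (2026), in which $\exp$ and square roots are Taylor polynomials.

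The second restriction allows exact transcendental functions. Fix an o-minimal expansion of the real field (van den Dries, 1998), and call its definable maps *tame*. There is such a structure containing all semialgebraic maps, $\exp$, $\log$, the Gaussian distribution function, and sine on bounded intervals (Speissegger, 1999). So SiLU, GELU, softplus and layer norm are tame.

**Definition 2.3 (Tame architecture).** A *tame architecture* fixes the kinds and dimensions of the layers, and a tame function of states and parameters for each feedforward map. Its *weights* are the initial states, the non-gated matrices, and the parameter vectors. The parameter vectors may be chosen freely for every length, position and token.

In particular, arbitrary positional encodings are allowed.

### 2.3 Counting Behaviors

We use three known facts.

**Fact 2.4** (Warren, 1968; Basu et al., 2006, Chapter 7 and Theorem 14.16). At most $2^s$ polynomials of degree at most $2^s$ in $N$ variables have $2^{O(Ns)}$ cells. Membership in a coordinate projection of a cell has complexity $O(N^2s)$.

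The *growth function* $\Pi(m)$ of a class of functions is the largest number of distinct restrictions that the class has to $m$ points.

**Fact 2.5** (van den Dries, 1998, Chapters 3 and 5). A tame family of maps into a fixed finite set has a polynomially bounded growth function. If the domain is $\mathbb R$, the number of discontinuities is bounded uniformly over the family.

Given a distribution on the domain, an *$\varepsilon$-fingerprint* for a class is a list of points such that any two functions agreeing on the list disagree with probability at most $\varepsilon$.

**Fact 2.6** (Blumer et al., 1989). If $m\ge 8/\varepsilon$ and $2\,\Pi(2m)^2\,2^{-\varepsilon m/2}<1$, then every finitely supported distribution admits an $\varepsilon$-fingerprint of size $m$.

This is the $\varepsilon$-net theorem applied to the sets on which two functions disagree. Bounding growth functions by counting cells follows Goldberg and Jerrum (1995).

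## 3 State Tracking

Fix a nontrivial finite group $G$. The *word problem* asks for $\pi(x)=x_1\cdots x_n$ given $x\in G^n$. The *accuracy* of a model is its probability of success on a uniform word, so chance is $1/|G|$. Below, $C$ denotes constants that depend only on $G$.

For a finite-valued function $Z$ of a uniform word, define
$$\operatorname{leak}(Z)=d_{\rm TV}\big((Z,\pi),(Z,U)\big),$$
where $U$ is uniform on $G$ and independent of the word. Three properties are immediate.

- A prediction based on $Z$ has accuracy at most $1/|G|+\operatorname{leak}(Z)$.
- Changing $Z$ on an event of probability $\varepsilon$ changes the leak by at most $2\varepsilon$.
- The leak is at most the average of the conditional leaks given any side information.

The same definition and properties apply when $Z$ also uses independent randomness.

**Lemma 3.1.** If $\operatorname{leak}(Z)\le\delta$, there are jointly distributed words $(W^g)_{g\in G}$ such that each $W^g$ is uniform among words with product $g$, and all the values $Z(W^g)$ coincide with probability at least $1-|G|\delta$.

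*Proof.* Let $\mu$ be the law of $Z$, and $\mu_g$ its law given $\pi=g$. Then $\sum_g d_{\rm TV}(\mu_g,\mu)=|G|\operatorname{leak}(Z)$. Couple each $\mu_g$ optimally to one common sample of $\mu$. Then draw each word conditionally on its product and its value of $Z$. ∎

A group is *perfect* if commutators generate it. The group $A_5$ is perfect, and every non-solvable group has a nontrivial perfect subgroup. The next lemma is a fixed-group form of the mixing of interleaved products (cf. Gowers and Viola, 2019).

**Lemma 3.2.** If $G$ is perfect, there is $\kappa>0$ such that for all $r$, all $X,Y\subseteq G^r$ and all $g\in G$,
$$\Big|\mathbb E_{u,v\in G^r}\Big[1_X(u)\,1_Y(v)\Big(1[u_1v_1\cdots u_rv_r=g]-\tfrac1{|G|}\Big)\Big]\Big|\le C2^{-\kappa r}.$$

*Proof.* Let $f(u,v)$ be the last factor. By Cauchy–Schwarz twice, the fourth power of the left side is at most
$$\mathbb E\,[f(u,v)f(u,v')f(u',v)f(u',v')].$$
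The four interleaved products form an $r$-step random walk on $G^4$ with steps $(ab,ab',a'b,a'b')$.

The possible steps include the identity, $(a,a,1,1)$ and $(b,1,b,1)$. The commutator of the last two is $([a,b],1,1,1)$, and the other coordinates are symmetric. Hence the steps generate $G^4$, and the walk converges exponentially fast to the uniform distribution. Under that distribution the expectation is zero. ∎

## 4 SSMs Cannot Compose Permutations at Any Precision

**Theorem 4.1 (Polynomial lower bound).** Let $G$ be perfect. There is $c=c(G)$ such that every SSM with $L$ layers, dimension $N$ and complexity $s$ has accuracy at most $1/|G|+2^{-s}$ at every length
$$n\ \ge\ (2N)^{cL^2}(s+\log n)^{4L}.$$

**Theorem 4.2 (Tame architectures).** Fix a tame architecture, and suppose that one of the following holds:

- (a) all gates are real and nonnegative;
- (b) all gates are real, and $G$ has no subgroup of index $2$;
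- (c) $G$ is perfect.

For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all weights, the accuracy is at most $1/|G|+\delta$.

Non-gated layers are unrestricted in all three cases.

### 4.1 Reducing an SSM to One Layer

An *elementary cascade* is a stack in which every layer updates its state $z$ in one of three ways:

| Kind | Update | Coefficients |
|---|---|---|
| sum | $z\mapsto A_tz+c$, with $A_t$ independent of the input | real vector $c$ |
| reset | $z\mapsto e\odot z+c$ | $0/1$ vector $e$, real vector $c$ |
| product | $z\mapsto c\odot z$ | complex vector $c$ |

Here $\odot$ is the coordinatewise product. Coefficients may depend on $t$, on $x_t$, and on the lower states at times $t-1$ and $t$. A real scalar product layer is *positive* if $c>0$, and is a *sign layer* if $c=\pm1$.

For a layer and an interval $I$ of positions, let $\Gamma_I$ be the set of all maps of that layer's form. For a sum layer, the linear part is fixed to be the product of the $A_t$ over $I$. Whatever the input, the layer's total update over $I$ belongs to $\Gamma_I$.

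**Lemma 4.3.** An SSM with parameters $L,N,s$ is computed by an elementary cascade with at most $2L$ layers, dimension $O(N)$ and complexity $O(Ns)$.

A tame architecture is computed by a tame elementary cascade. In case (a) of Theorem 4.2, scalar reset layers and positive layers suffice. In case (b), these and sign layers suffice.

*Proof.* Consider one coordinate $h_t=a_th_{t-1}+b_t$. Put $e_t=1[a_t\ne0]$ and
$$P_t=(a_t+1-e_t)P_{t-1},\qquad q_t=e_tq_{t-1}+b_t/P_t,$$
with $P_0=1$ and $q_0=h_0$. Then $P_t\ne0$ and $h_t=P_tq_t$. So a diagonal layer is a product layer followed by a reset layer. Set $b/0=0$, so that the cascade is defined from every starting state.

Substituting $P\odot q$ for $h$ doubles degrees, and the divisions add $O(N)$ to them. The zero tests add $O(N)$ polynomials for each cell. By Fact 2.4 the complexity is $O(Ns)$.

In cases (a) and (b), give each coordinate its own layers. In case (b), also split $P_t$ into its sign and its absolute value. To treat a non-gated layer, set $Q_0=I$ and take QR decompositions $A_tQ_{t-1}=Q_tR_t$ with nonnegative diagonal. The vector $Q_t^\top h_t$ evolves by the upper triangular matrices $R_t$. Its coordinates, taken from last to first, are therefore scalar layers with nonnegative gates. The entries of $Q_t$ and $R_t$ become weights. ∎

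We now set up the main lemma. Write a state of an elementary cascade as $(a,z)$, where $z$ is the top layer and $a$ collects the lower layers. A word $w$ placed on an interval $I$ acts by
$$(a,z)\mapsto\big(F_w(a),\ \gamma_{w,a}(z)\big),\qquad \gamma_{w,a}\in\Gamma_I .$$

A *test* is a map from states to a finite set. Fix a starting state $(a_0,z_0)$, consecutive intervals $I_1,\dots,I_T$, and a test $\varphi$ applied after $I_T$. For a word $v$ on $I_{j+1}\cup\dots\cup I_T$, let $\mathrm{out}_j(a,z;v)$ be the value of $\varphi$ after running $v$ from $(a,z)$. Define the class $\mathcal F_j$ of functions
$$f_{a,\gamma}(z,v)=\mathrm{out}_j(a,\gamma(z);v),$$
where $a$ ranges over all lower states and $\gamma$ over $\Gamma_{I_j}$.

For a list $\sigma$ of pairs $(z,v)$, the *repertoire* of a lower state is
$$\mathrm{Rep}_\sigma(a)=\{\,f_{a,\gamma}|_\sigma:\gamma\in\Gamma_{I_j}\,\}.$$
This is a test on the lower layers alone.

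**Lemma 4.4 (Removing the lower layers).** Suppose there are numbers $m_1,\dots,m_T$ such that:

1. $\mathcal F_j$ has an $\varepsilon$-fingerprint of size $m_j$ for every finitely supported distribution.
2. For every list $\sigma$ of size $m_j$ and every $a$, the variable $\mathrm{Rep}_\sigma(F_w(a))$ has leak at most $\delta$ for uniform $w$ on $I_j$.
3. For every $a$ and all choices of maps $\gamma_j^g\in\Gamma_{I_j}$, the variable $\varphi\big(a,\gamma_T^{y_T}\cdots\gamma_1^{y_1}(z_0)\big)$ has leak at most $\eta$ for uniform $y\in G^T$.

Then the value of $\varphi$ after a uniform word has leak at most $\eta+2T(\varepsilon+|G|\delta)$.

*Proof.* We construct random lower states $a_j$ and random maps $\gamma_j^g$, for $j=1,\dots,T$ in turn. Let $y\in G^T$ be uniform and independent of this construction, and put
$$z_j(y)=\gamma_j^{y_j}\cdots\gamma_1^{y_1}(z_0).$$

**Step $j$.** Condition on the earlier steps. Choose an $\varepsilon$-fingerprint $\sigma$ of size $m_j$ for $\mathcal F_j$, under the law of $(z_{j-1}(y),v)$ with $v$ an independent uniform suffix.

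Apply Lemma 3.1 to $w\mapsto\mathrm{Rep}_\sigma(F_w(a_{j-1}))$, using fresh randomness, to obtain words $W^g$. Set $a_j=F_{W^1}(a_{j-1})$. With probability at least $1-|G|\delta$, every state $a^g=F_{W^g}(a_{j-1})$ has the same repertoire as $a_j$. In that event there are $\gamma_j^g\in\Gamma_{I_j}$ with
$$f_{a_j,\,\gamma_j^g}\big|_\sigma=f_{a^g,\,\gamma_{W^g,a_{j-1}}}\big|_\sigma\qquad\text{for all }g\in G.\tag{1}$$
Choose such maps. Outside that event, choose the maps arbitrarily.

**Hybrids.** For $0\le j\le T$, consider the pair
$$\big(\mathrm{out}_j(a_j,z_j(y);v),\ \ y_1\cdots y_j\,\pi(v)\big),$$
where $v$ is an independent uniform word on the intervals after $I_j$. For $j=0$, this is the true test value together with the true product. For $j=T$, it has leak at most $\eta$, by condition 3 applied to each outcome of the construction.

**Comparing neighbors.** Condition on the steps before $j$. The word $W^{y_j}$ is uniform on $I_j$ and independent of $y_1,\dots,y_{j-1}$ and $v$. So hybrid $j-1$ may use $W^{y_j}v$ as its suffix. The second components of hybrids $j-1$ and $j$ are then equal.

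Their first components are the two functions in (1), for $g=y_j$, evaluated at $(z_{j-1}(y),v)$. This point is independent of $y_j$ and of the words $W^g$, and it has the law for which $\sigma$ is a fingerprint. The first components therefore differ with probability at most $\varepsilon+|G|\delta$. Summing over $j$ proves the lemma. ∎

Replacing a state by one with nearly the same behavior on random suffixes is familiar from work on branching programs (e.g., Meka and Zuckerman, 2013). The repertoire lets us do this to the lower layers while the top layer keeps its algebraic form.

### 4.2 One Layer Leaks Little

We next bound the quantity in condition 3.

**Lemma 4.5.** Consider an elementary layer of dimension $D$, arbitrary maps $\gamma_j^g\in\Gamma_{I_j}$, and a test $\psi$. Let $Z=\psi(\gamma_T^{y_T}\cdots\gamma_1^{y_1}(z_0))$ for uniform $y$. If $T\ge(DR+1)(2r+1)$, then
$$\operatorname{leak}(Z)\le De^{-R/|G|}+\lambda,$$
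where $\lambda$ is as follows.

1. Suppose $G$ is perfect and $\psi$ takes at most $V$ values. Write $*$ for $\odot$ in a product layer and for $+$ otherwise. Let $\Pi$ be the growth function of $\{z\mapsto\psi(o*z)\}_o$, and let $m,\varepsilon$ satisfy Fact 2.6. Then $\lambda=2\varepsilon+C\,V\,\Pi(m)\,2^{-\kappa r}$.
2. Suppose the layer is a scalar reset layer or a positive layer, and $\psi$ has at most $V$ discontinuities. Then $\lambda=4V\sqrt{|G|/r}$.
3. Suppose the layer is a sign layer and $G$ has no subgroup of index $2$. Then $\lambda=C2^{-r/C}$.

*Proof.* We first find a window of $2r$ consecutive steps with the following property. Once the letters outside the window are fixed, the final state has the form
$$b_0*b_1(y_1)*\cdots*b_{2r}(y_{2r}),\tag{2}$$
where the window's letters have been renumbered. For sum and product layers, any window works.

For a reset layer, call step $j$ *risky* for a coordinate if some $\gamma_j^g$ resets that coordinate. Mark the last $R$ risky steps of each coordinate, or all of them if there are fewer. At most $DR$ steps are marked, so some window contains none.

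A coordinate with no risky step in the window depends additively on the window. Any other coordinate has $R$ risky steps after the window. One of these erases it, except with probability at most $e^{-R/|G|}$. So (2) holds for all but a $De^{-R/|G|}$ fraction of the settings of the outside letters. Those letters multiply the window's product by fixed group elements, so it remains to bound the leak of $\psi$ applied to (2).

**Case 1.** Let $u$ and $v$ be the odd and even letters. By commutativity, (2) has the form $O(u)*E(v)$. Take an $\varepsilon$-fingerprint for the law of $E(v)$. Group the words $u$ into at most $\Pi(m)$ classes, according to the restriction of $\psi(O(u)*\cdot)$ to the fingerprint.

Replacing $u$ by a fixed representative of its class changes $Z$ with probability at most $\varepsilon$. The new variable is constant on the parts of a partition of $G^r\times G^r$ into at most $V\Pi(m)$ rectangles. Apply Lemma 3.2 to each rectangle and each $g$.

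**Case 2.** The state is a monotone function of a real sum $\sum_j\beta_j(y_j)$; for a positive layer, take logarithms. So $Z$ is determined by at most $2V$ Boolean functions $f$, each nondecreasing in this sum.

For each $j$, choose distinct letters maximizing and minimizing $\beta_j$. Let $\chi_j$ equal $|G|$ when $y_j$ is the first, $-|G|$ when it is the second, and $0$ otherwise. By monotonicity, $\mathbb E[f\chi_j]$ is the probability that $f$ depends on $y_j$ given the other letters. The $\chi_j$ are orthogonal and $\mathbb E\chi_j^2=2|G|$. Hence
$$\sum_j\mathbb E[f\chi_j]\le 2\sqrt{|G|r}.$$
So for some $j$, resampling $y_j$ changes $Z$ with probability at most $2V\sqrt{|G|/r}$. The resampled value is independent of the original product.

**Case 3.** Now $Z$ is a function of $\prod_j\epsilon_j(y_j)$, for some $\epsilon_j:G\to\{\pm1\}$. Let $\rho$ be a nontrivial irreducible unitary representation. We claim that $\|\mathbb E_g\,\epsilon(g)\rho(g)\|<1$ for every $\epsilon:G\to\{\pm1\}$.

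Otherwise there is a unit vector $w$ for which $\epsilon(g)\rho(g)w$ does not depend on $g$. Then $\rho$ is a nontrivial $\pm1$-valued character, whose kernel has index $2$. This proves the claim.

There are finitely many pairs $(\rho,\epsilon)$ up to equivalence. So $\mathbb E\big[\prod_j\epsilon_j(y_j)\cdot\rho(\pi(y))\big]$ decays exponentially in $r$, at a rate depending only on $G$. Since $\pi(y)$ is uniform, Fourier inversion on $\{\pm1\}\times G$ gives the bound. ∎

### 4.3 Piecewise Rational SSMs Need Polynomial Size

We use one more estimate, proved in Appendix A. Its point is that the input length enters only through its logarithm.

**Lemma 4.6.** Consider an elementary cascade with $K$ layers, dimension $N$ and complexity $s$, and put
$$S=(CN)^{K+1}(s+\log n).$$
Running a fixed word of length at most $n$ and then applying a test of complexity $\tau$ gives a test of complexity at most $\tau+S$ on the starting state.

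*Proof of Theorem 4.1.* Pass to the cascade of Lemma 4.3, and for now let $K,N,s$ denote its parameters. We prove the following by induction on $k\le K$.

> For $\tau\ge S$, every test of complexity $\tau$ on the first $k$ layers has leak at most $2^{-\tau}$, from every starting state, on every interval of $[1,n]$ of length at least $n_k(\tau)$. Here
> $$n_0(\tau)=1,\qquad n_k(\tau)=CN^2\tau^2\cdot n_{k-1}(CN^2\tau).$$

The case $k=0$ holds because the test is constant. For the inductive step, we may condition on an initial segment and keep only the end of the interval. We verify the three conditions of Lemma 4.4, starting with the last.

**Condition 3.** The test $\psi=\varphi(a,\cdot)$ has complexity $\tau$. By Fact 2.4, it takes at most $2^{CN\tau}$ values, and the class in Lemma 4.5(1) has
$$\Pi(m)\le2^{CN(\tau+\log m)}.\tag{3}$$
Since $\tau\ge N$, Fact 2.6 gives a $2^{-\tau-4}$-fingerprint of size $2^{C\tau}$. Take $r=CN\tau$ and $R=C\tau$. Lemma 4.5 then gives $\eta\le2^{-\tau-1}$ with $T\le CN^2\tau^2$ intervals.

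**Condition 1.** By Lemma 4.6, each test $\mathrm{out}_j(\cdot\,;v)$ has complexity at most $2\tau$. For fixed $z$, the vector $\gamma(z)$ is affine in the coefficients of $\gamma$. So $f_{a,\gamma}(z,v)$ has complexity at most $2\tau$ as a function of the at most $2N$ real parameters $(a,\gamma)$. Thus $\mathcal F_j$ also satisfies (3). It has fingerprints of size $m_j=2^{C\tau}$ for $\varepsilon=2^{-\tau}/(8T)$.

**Condition 2.** Fix a list $\sigma$ of size $m_j$. Collect the polynomials in $(a,\gamma)$ belonging to all its points. For a reset layer, add the polynomials $e_i^2-e_i$ that cut out $\Gamma_{I_j}$. This gives at most $2^{C\tau}$ polynomials of degree at most $2^{C\tau}$, and hence at most $2^{CN\tau}$ cells.

The repertoire of $a$ is determined by which of these cells have a projection containing $a$. By Fact 2.4, $\mathrm{Rep}_\sigma$ has complexity at most $\tau'=CN^2\tau$. Give each $I_j$ length $n_{k-1}(\tau')$. By induction the leak is at most $\delta=2^{-\tau'}$. Taking the constant in $\tau'$ large enough ensures $|G|\delta\le2^{-\tau}/(8T)$.

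Lemma 4.4 now bounds the leak by $2^{-\tau}$, which completes the induction.

**The final bound.** Unrolling the recursion gives
$$n_K(S)\le\big((CN^2)^{2K+1}S^2\big)^K\le(2N)^{CK^2}(s+\log n)^{2K}.$$
The output is a test of complexity at most $S$, so above this length its leak is at most $2^{-S}$. Substituting the parameters from Lemma 4.3 gives the theorem. ∎

The two examples of Section 2.2 yield the following.

**Corollary 4.7.** Suppose an $L$-layer SSM solves the word problem of $S_5$ at length $n$, or has accuracy above $1/60+1/n$ on $A_5$. Suppose also that it reads states rounded to $O(\log n)$ bits, or that its feedforward maps are exact networks of depth $O(L)$. For constant $L$, its dimension is $N\ge n^{\Omega(1/L^2)}$. For polylogarithmic $N$, its depth is $L=\Omega\big(\sqrt{\log n/\log\log n}\big)$.

### 4.4 Tame SSMs Fall to Chance

*Proof of Theorem 4.2.* Use the tame cascade of Lemma 4.3. We prove the following by induction on $k$.

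> For every tame family of tests on the first $k$ layers and every $\delta>0$, there is a length beyond which the leak is at most $\delta$, uniformly over tests in the family, starting states and weights.

The case $k=0$ is trivial. For the inductive step, note that the tests $\varphi(a,\cdot)$ form a tame family, with $a$ as an extra parameter. By Fact 2.5 and the appropriate case of Lemma 4.5, some $T$ satisfies condition 3 of Lemma 4.4 with $\eta=\delta/2$. This $T$ depends on neither the weights nor the lengths of the intervals.

Now choose those lengths from right to left. Suppose $|I_{j+1}|,\dots,|I_T|$ are fixed. Then $\mathrm{out}_j$ is a single tame function of the state, the weights used along the suffix, and the parameters of $\varphi$. Facts 2.5 and 2.6 give a uniform fingerprint size $m_j$ for $\varepsilon=\delta/(8T)$.

Whether a given pattern belongs to $\mathrm{Rep}_\sigma(a)$ is expressed by an existential quantifier over the coefficients of $\gamma$. So the repertoires form a tame family of tests on the first $k-1$ layers. Its parameters are the points of $\sigma$, the parameters of $\varphi$ and, for a sum layer, the common linear part of $\Gamma_{I_j}$. This family does not depend on $|I_j|$. By induction, we can choose $|I_j|$ so that its leak is at most $\delta/(8T|G|)$.

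Lemma 4.4 gives total leak at most $\delta$. Longer inputs are handled by conditioning on an initial segment. ∎

### 4.5 Discussion

S4 and Mamba fall under case (a) of Theorem 4.2. Each fixed architecture of these kinds therefore approaches accuracy $1/60$ on all three groups tested by Merrill et al. (2024): $A_5$, $A_4\times\mathbb Z_5$, and even $\mathbb Z_{60}$. Retraining at every length, enlarging the weights and adding positional encodings cannot prevent this.

The results have limits. Theorem 4.2 gives no explicit length, so it does not say where a trained model starts to fail. Both theorems evaluate the recurrence itself exactly, so they do not cover networks that exploit rounding errors inside it.

## 5 What SSMs Can Track

### 5.1 With Growing Size

The following tree construction, in the style of Liu et al. (2023), shows that Theorem 4.1 has the right polynomial form.

**Proposition 5.1.** For every finite group, an $L$-layer SSM with gates in $\{0,1\}$ solves the word problem at length $n$ with either of the following:

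- $N=L$ and $s=O(n^{1/L})$;
- $N=O(Ln^{1/L})$ and $s=O(\log N)$.

*Proof.* Put $k=\lceil n^{1/L}\rceil$. Cut the input into nested blocks of lengths $1,k,\dots,k^L$, ending all blocks at position $n$. Within each block of length $k^\ell$, layer $\ell$ stores the products of the completed sub-blocks of length $k^{\ell-1}$. A zero gate clears the layer when a new block begins.

The next feedforward map multiplies the at most $k$ stored elements by table lookup. For the first bound, store them as digits of one integer. For the second, use $k$ coordinates, whose contents are distinguished by $O(k)$ linear thresholds. ∎

For constant dimension and depth $L$, the required complexity is thus $s=n^{\Theta(1/L)}$. For the dimension, a gap remains between the exponents $1/L^2$ and $1/L$.

### 5.2 With a Fixed Architecture

Let $\mu:\Sigma^*\to M$ be the syntactic morphism of a regular language. Call a subgroup of $M$ *level* if it lies in $\mu(\Sigma^r)$ for some $r\ge1$. An architecture *recognizes* the language if, at every length, some weights classify all words correctly.

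**Corollary 5.2.** Some tame architecture with gates of the given kind recognizes the language if and only if the corresponding condition holds.

| Gates | Every level subgroup is |
|---|---|
| real and nonnegative | trivial |
| real | a $2$-group |
| complex | solvable |

The first row describes exactly the regular languages in $\mathsf{AC}^0$ (Barrington et al., 1992).

*Proof.* **Necessity.** If the condition fails, there is a nontrivial level subgroup $G$. In the second row we may take it of odd prime order, and in the third row perfect. Spell its elements by words of a common length $r$.

Since $M$ is syntactic, there are words $\alpha,\beta$ such that acceptance of $\alpha w\beta$ is a nonconstant function of the product in $G$ spelled by $w$. This bit has leak at least $1/|G|$.

In the elementary cascade, merge each run of $r$ steps into one. Absorb $\alpha$ into the starting state and $\beta$ into the test. The result is a tame elementary cascade with the same kinds of layers. By Section 4.4 its leak tends to zero, a contradiction.

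**Sufficiency.** Choose $r$ with $\mu(\Sigma^r)=\mu(\Sigma^{2r})$. This set is a semigroup $M'$, and all its subgroups are level. Position-dependent $0/1$ gates buffer each block of $r$ letters and pass on its value in $M'$.

By Krohn and Rhodes (1965), products in $M'$ are computed by a cascade of flip-flops and simple groups dividing $M'$. In the three rows, these groups are respectively absent, equal to $\mathbb Z_2$, and cyclic. Flip-flops use gates $0$ and $1$. The group $\mathbb Z_2$ uses gates $\pm1$, and other cyclic groups use roots of unity. Non-gated shift layers supply each component with the previous states of those below it.

The output combines the cascade's state with the unfinished buffer. Every feedforward map is needed only on a finite set, so it can be taken tame. ∎

## 6 Conclusion

Diagonal and non-gated SSMs of constant depth and subpolynomial size cannot compose permutations. With piecewise rational feedforward maps, the proof needs no complexity conjecture and no bound on precision, and the failure occurs on random inputs. For fixed architectures with the standard nonlinearities, the range of the gates alone determines which regular languages are within reach.

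Lemma 4.4 applies equally to dense input-dependent layers, such as the IDS4 layer proposed by Merrill et al. (2024), since it uses only that the updates are closed under composition. Finding the analogue of Lemma 4.5 for dense blocks of a given size is the natural next problem.

## References

- Barrington, D. A. M., Compton, K., Straubing, H., and Thérien, D. (1992). Regular languages in NC¹. *JCSS* 44.
- Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36.
- Chen, L., Peng, B., and Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
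- Gowers, W. T., and Viola, E. (2019). Interleaved group products. *SIAM J. Comput.* 48.
- Grazzi, R., Siems, J., Zela, A., Franke, J., Hutter, F., and Pontil, M. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- Gu, A., and Dao, T. (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Gu, A., Goel, K., and Ré, C. (2022). Efficiently modeling long sequences with structured state spaces. *ICLR*.
- Kozachinskiy, A. (2024). Lower bounds on transformers with infinite precision. arXiv preprint.
- Krohn, K., and Rhodes, J. (1965). Algebraic theory of machines I. *Trans. AMS* 116.
- Liu, B., Ash, J., Goel, S., Krishnamurthy, A., and Zhang, C. (2023). Transformers learn shortcuts to automata. *ICLR*.
- Meka, R., and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42.
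- Merrill, W., Jiang, H., Li, Y., Lin, A., and Sabharwal, A. (2026). Why are linear RNNs more parallelizable? arXiv:2603.03612.
- Merrill, W., Petty, J., and Sabharwal, A. (2024). The illusion of state in state-space models. *ICML*.
- Nowak, F., Cotterell, R., and Boumasmoud, R. (2026). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- Rochau, D. (2027). Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
- Sarrof, Y., Veitsman, Y., and Hahn, M. (2024). The expressive capacity of state space models: A formal language perspective. *NeurIPS*.
- Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

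## Appendix A. Complexity of Running a Word

*Proof of Lemma 4.6.* Degrees of rational maps multiply under composition, and add when the maps are put over a common denominator. After substituting a rational map into a polynomial, we clear denominators using an even power, which preserves signs.

Fix the word. Let $H_k$ send the starting state to the list consisting of that state and the states of layers $1,\dots,k$ at all times. We bound its complexity $\sigma_k$ by induction, starting from $\sigma_0=1$.

The map $H_{k-1}$ is rational on each of at most $2^{CN\sigma_{k-1}}$ cells. The coefficient maps of layer $k$ use at most $n2^s$ polynomials over all positions. Substitute each rational piece of $H_{k-1}$ into each of these polynomials, and add the results to our collection. This adds at most $n2^{s+CN\sigma_{k-1}}$ polynomials, of degree at most $2^{\sigma_{k-1}+s+1}$.

On each refined cell, $H_{k-1}$ and all the coefficients of layer $k$ together form a rational map of degree at most $(n+1)2^{\sigma_{k-1}+s}$. The layer is affine in its own state. So its states are polynomials of degree at most $n+1$ in these coefficients and the starting state. Hence $H_k$ has degree at most $(n+1)^22^{\sigma_{k-1}+s}$ on that cell, and
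$$\sigma_k\le C(N\sigma_{k-1}+s+\log n).$$
It follows that $\sigma_K\le(CN)^K(s+\log n)$, after enlarging $C$.

Finally, substitute each rational piece of $H_K$ into the polynomials of the test. The composite has complexity at most $\tau+CN\sigma_K\le\tau+S$. ∎
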